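\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Uniformly Linear Learning Dynamics\\ under Reparameterization of Analytic Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gradient descent slows down near the singularities of a statistical model. We ask whether a change of coordinates can remove this slowdown, and answer the question for compact analytic models, including Gaussian mixtures in any dimension and deep networks. Every such model has finitely many Lipschitz parameterizations, built without knowledge of the true distribution, with the following property. For each true distribution, plain gradient descent in one of them converges linearly from every initial point. The rate is uniform over the model and arbitrarily close to the rate on an isotropic quadratic. The construction rests on a diagonal normal form for the Kullback--Leibler divergence that holds for all true distributions at once. Lipschitz cannot be improved to $C^1$: continuously differentiable parameterizations give a uniform linear rate if and only if the model is locally a finite union of regular submodels.
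\end{abstract}

\section{Introduction and Problem Setup}

Learning is slow where the Fisher Information Matrix (FIM) degenerates \cite{APO,Dwivedi}. Esser and Nielsen \cite{EN} suggested that the coordinates are to blame. In their view, measuring parameters relative to a reference should extract regular submodels and restore a linear rate that does not depend on the distance to the singularity. We determine in what sense this is possible for a general model.

\noindent\textbf{Singular Models.} Let $\cP=\{P_\theta:\theta\in\Theta\}$ be a family of mutually absolutely continuous distributions, with the total variation topology. The set $\Theta\subset\R^D$ is compact and subanalytic, for example a product of boxes and simplices. We call $\cP$ an \emph{analytic model} if every $\theta_0\in\Theta$ has a complex neighborhood $\Omega\subset\mathbb{C}^D$ and an envelope $B\in L^9(P_{\theta_0})$ such that the likelihood ratio $r_\theta(z)=\frac{dP_\theta}{dP_{\theta_0}}(z)$ extends to a function holomorphic in $\theta\in\Omega$ and measurable in $z$, with
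\begin{equation}\label{eq:analytic}
|r_\theta|\le B\quad(\theta\in\Omega),\qquad r_\theta\ge 1/B\quad(\theta\in\Omega\cap\Theta).
\end{equation}
Nothing is assumed about identifiability or the rank of the FIM.

\noindent\textbf{Learning Dynamics.} A \emph{chart} is a continuous map $F$ from $\R^d$ or $[0,1]^d$ into $\cP$. It need not be injective or onto. For a true distribution $P^\star\in\cP$, the loss and the gradient descent (GD) update are
\[
\cL(y)=\KL(P^\star\,\|\,F(y)),\qquad y^{(t+1)}=y^{(t)}-\eta\nabla\cL(y^{(t)}).
\]
Our losses are Lipschitz, hence differentiable almost everywhere. At the remaining points, and on the boundary of the cube, $\nabla\cL$ denotes any limit of gradients at nearby interior points of differentiability. All results hold for every such choice.

\noindent\textbf{Relative Reparameterization.} The proposal of \cite{EN} replaces two means $(\mu_1,\mu_2)$ by $(\mu_1,\mu_2-\mu_1)$. An invertible linear map preserves the rank of the Hessian, so this substitution does not give the uniform rate stated there. We use a nonlinear form of the idea. Each coordinate $x_i$ is placed between two \emph{reference functions} $f_i\le g_i$ of the earlier coordinates:
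\begin{equation}\label{eq:relative}
x_i=f_i(x_{<i})+u_i\,w_i,\qquad w_i=g_i(x_{<i})-f_i(x_{<i}),\qquad u\in[0,1]^d .
\end{equation}
The $x_i$ will be expectations of suitable statistics. We call $u_i$ the \emph{relative parameters} and $w_i=w_i(u_1,\dots,u_{i-1})$ the \emph{widths}.

\noindent\textbf{Contributions.} In Section~\ref{sec:general} we cover every analytic model by finitely many charts of the form \eqref{eq:relative}, on which the divergence is nearly a diagonal quadratic. Folding these charts gives the main result, Theorem~\ref{th:main}: a global and uniform linear rate for plain GD. Section~\ref{sec:examples} treats Gaussian mixture models (GMMs) and neural networks (NNs). Section~\ref{sec:intrinsic} identifies the intrinsic part of the slowdown. It characterizes the models that $C^1$ charts can repair, and shows that finitely many folds do not always suffice.

\section{Analytic Models}\label{sec:general}

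Throughout this section $\cP$ is an analytic model and $\rho\in(0,1)$ is arbitrary. The charts depend only on $\cP$ and $\rho$. Their dimensions $d\le D$ may differ from chart to chart.

\begin{theorem}[\textbf{Normal form under relative reparameterization}]\label{th:normal}
The model $\cP$ is covered by finitely many charts $R:[0,1]^d\to\cP$, each with continuous widths $w_i(u_1,\dots,u_{i-1})\in[0,1]$, such that for all $u,u^\star\in[0,1]^d$,
\[
(1-\rho)\,Q\le\KL\big(R(u^\star)\,\|\,R(u)\big)\le(1+\rho)\,Q,
\qquad Q=\frac12\sum_{i=1}^d w_i(u^\star)^2(u_i-u_i^\star)^2 .
\]
On the open cube the widths are positive, and $R$ is an identifiable $C^1$ submodel with nonsingular FIM.
\end{theorem}

At any true distribution, a relative parameter therefore either enters $Q$ quadratically or does not enter it at all. No direction is flat to higher order. This already gives a linear rate at the singularities.

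\begin{theorem}[\textbf{Convergence rate for projected GD}]\label{th:projected}
The charts of Theorem~\ref{th:normal} can be chosen so that the following holds. Let $P^\star=R(u^\star)$, and let $\omega$ be the smallest nonzero width at $u^\star$. From every initial point, GD with $\eta=1$ and projection onto the cube satisfies
\[
\cL(u^{(t)})\le\min\big\{d\,e^{-\omega^2t/6},\ 3d/t\big\}.
\]
\end{theorem}

The exponential rate deteriorates \emph{near} a singularity, where a width is small but not zero. To correct this, $u_i$ should move at speed about $1/w_i$. Rescaling by $1/w_i$ would destroy the Lipschitz property, so we rescale by a locally constant factor and fold the line onto the interval.

Let $\tau(s)=\operatorname{dist}(s,2\mathbb Z)$ be the triangle wave. Let $\chi$ equal $1$ on $[0.9,1.1]$, vanish at $0.7$ and $1.4$, and be linear in between. Given \emph{phases} $\kappa_1,\dots,\kappa_d\in[1,2)$ and $y\in\R^d$, define successively
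\begin{equation}\label{eq:fold}
u_i=\chi(w_i/\ell_i)\,\tau(y_i/\ell_i),\qquad\text{where }\ell_i\in\kappa_i2^{\mathbb Z}\text{ is fixed by }0.7<w_i/\ell_i\le1.4,
\end{equation}
and put $u_i=0$ if $w_i=0$. The \emph{folded chart} is $F(y)=R(u(y))$. Finitely many phases suffice.

\begin{theorem}[\textbf{Uniform convergence rate for GD}]\label{th:main}
There are finitely many folded charts $F:\R^d\to\cP$ with the following properties.

\textbf{Bounded information:} each chart satisfies $\KL(F(y)\,\|\,F(y'))\le|y-y'|^2$ for all $y,y'$.

\textbf{Uniform linear rate:} every $P^\star\in\cP$ lies in $F([0,2]^d)$ for a chart $F$ in which, for every $\eta\in(0,1]$ and every $y^{(0)}\in\R^d$,
\[
\cL(y^{(t)})\le 2d\,\big(1-(1-\rho)\eta\big)^{2t}\,\cL(y^{(0)}).
\]
\end{theorem}

For comparison, GD on $\frac12|y-y^\star|^2$ reduces the loss by the factor $(1-\eta)^{2t}$. The first property bounds the FIM by twice the identity wherever it exists, so the charts do not conceal large steps. The rate persists when GD is run on data.

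\begin{theorem}[\textbf{Convergence rate for GD on $n$ samples}]\label{th:sample}
Run GD on the average negative log-likelihood of $n$ independent samples from $P^\star$, in the chart that Theorem~\ref{th:main} assigns to $P^\star$. For every $\eta\in(0,1]$ and every initial point,
\[
\E\,\KL\big(P^\star\,\|\,F(y^{(t)})\big)\le C\big(1-(1-\rho)\eta\big)^{2t}+C/n,
\]
where $C$ depends only on $\cP$ and $\rho$.
\end{theorem}

\begin{remark}[Choosing the chart]
The learner can run GD in every chart. For the population loss it keeps the best run. With data it selects among the $J$ outputs on a second sample of size $n$. The tests of \cite{Birge} do this with squared Hellinger risk at most a constant times that of the best output, plus $O((1+\log J)/n)$. Thus $O(\log n)$ gradient steps reach risk $O(1/n)$ uniformly over the model. One chart cannot suffice in general, even for regular models. For $\mathcal N(m,I_2)$ with $m$ on a circle, the point opposite the truth is stationary in every Lipschitz chart that contains it.
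\end{remark}

\begin{remark}[Computational cost]
These are existence theorems about coordinates. We do not bound the number of charts or the cost of evaluating them, and we make no claim of polynomial time in $D$.
\end{remark}

\section{Gaussian Mixture Models and Neural Networks}\label{sec:examples}

\noindent\textbf{Mixtures.} Location GMMs with bounded means satisfy \eqref{eq:analytic} with $B(z)=e^{C(1+|z|)}$. The dimension and the number of components are arbitrary, means may coincide, and weights may vanish. Unknown covariances in a compact semialgebraic set of positive definite matrices are also allowed when the weights are bounded below. In that case $B(z)=Ce^{\delta|z|^2}$, and $\delta$ is small when $\Omega$ is small.

\noindent\textbf{Networks.} Consider regression with bounded inputs, bounded weights and Gaussian noise $\nu$. An NN of any architecture with analytic activations satisfies \eqref{eq:analytic} with $B=e^{C(1+|\nu|)}$. ReLU networks on a fixed finite design are covered as well. Their output vectors form a compact semialgebraic set, which we take as $\Theta$.

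\noindent\textbf{An Explicit Chart.} Consider $\frac13\sum_{j=1}^3\mathcal N(\mu_j,1)$ near $P_0=\mathcal N(0,1)$. Let $m,s,\gamma$ be the mean, variance and third central moment of the three $\mu_j$. They range over the cusp
\begin{equation}\label{eq:cusp}
s\ge0,\qquad|\gamma|\le s^{3/2}/\sqrt2 .
\end{equation}
The first three normalized Hermite coefficients of the likelihood ratio are
\[
x_1=m,\qquad x_2=(m^2+s)/\sqrt2,\qquad x_3=(m^3+3ms+\gamma)/\sqrt6 .
\]
The ratio is analytic and symmetric in the $\mu_j$, so it is an analytic $L^2(P_0)$-valued function of $x$. In particular $(m,s,\gamma)$ are bi-Lipschitz coordinates near $P_0$. On $|m|\le\delta$, $s\le\delta$, the reparameterization \eqref{eq:relative} reads
\[
m=\delta(2u_1-1),\qquad s=\delta u_2,\qquad
\mu_j=m+\sqrt{2s}\,\cos\frac{\arccos(2u_3-1)+2\pi j}{3}.
\]
Its last width is $w_3=s^{3/2}/\sqrt3$. Hence \eqref{eq:fold} folds the third coordinate more and more finely as the components merge.

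\section{Properties of the Model Space}\label{sec:intrinsic}

Folded charts have creases, possibly infinitely many in a bounded set. Both features are necessary, even for a local form of Theorem~\ref{th:main}.

Fix $P_0$ in an analytic model $\cP$, and identify each nearby $P$ with $dP/dP_0\in L^2(P_0)$. Consider finitely many charts $F_a:\R^{n_a}\to\cP$ of arbitrary dimensions. We call them \emph{uniformly linear near $P_0$} if there are $\eta,\delta,C>0$, $\rho<1$ and compact sets $K_a$ with the following property. Every $P^\star$ near $P_0$ equals $F_a(y^\star)$ for some $a$ and some $y^\star\in K_a$ such that
\[
\cL(y^{(t)})\le C\rho^t\cL(y^{(0)})\qquad\text{for all }t,\text{ whenever }|y^{(0)}-y^\star|\le\delta .
\]
A chart is \emph{$C^1$ (or Lipschitz) at $P_0$} if it is so, as a map into $L^2(P_0)$, near each preimage of $P_0$. The charts of Theorem~\ref{th:main} are Lipschitz at, and uniformly linear near, every $P_0$.

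\noindent\textbf{Smooth Charts.} Here the answer depends only on the set of distributions.

\begin{theorem}[\textbf{Uniform rates under $C^1$ reparameterization}]\label{th:rigid}
There is a finite family of charts that is $C^1$ at $P_0$ and uniformly linear near $P_0$ if and only if some neighborhood of $P_0$ in $\cP$ is a finite union of $C^1$ submanifolds of $L^2(P_0)$, without boundary, passing through $P_0$.
\end{theorem}

Under this condition, every limiting direction of the model at $P_0$ lies in one of finitely many finite-dimensional tangent spaces. Both examples of \cite{EN} violate it.

For the unit-variance 2-GMM at $\mathcal N(0,1)$, with free or fixed positive weights, the variance of $z$ is minimal at $P_0$. All the tangent spaces would therefore be orthogonal to $z^2$. Yet separating the two components at mean zero gives the limiting direction $z^2-1$.

For the NN $a_1\tanh(b_1x)+a_2\tanh(b_2x)$, with $x$ uniform on $[-1,1]$ and a one-unit teacher, letting $a_2\to0$ gives the directions $\nu\tanh(b_2x)$. These are linearly independent for distinct $b_2>0$, as their poles show.

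So no $C^1$ reparameterization repairs either model, however many parameters it adds.

\noindent\textbf{Subanalytic Charts.} A chart is \emph{subanalytic} if $F(y)=P_{\phi(y)}$ for a map $\phi$ with subanalytic graph. This class allows absolute values, roots and finitely many case distinctions.

\begin{theorem}[\textbf{Finitely many folds do not suffice}]\label{th:cusp}
For the model $\frac13\sum_{j=1}^3\mathcal N(\mu_j,1)$ with $|\mu_j|\le1$, no finite family of subanalytic charts that are Lipschitz at $P_0=\mathcal N(0,1)$ is uniformly linear near $P_0$.
\end{theorem}

\section{Discussion and Related Work}

Fast rates at singularities have mostly been obtained by changing the algorithm. Davis, Drusvyatskiy and Jiang \cite{DDJ} interleave short steps with Polyak steps and converge nearly linearly under fourth-order growth. Wang, Charisopoulos and Fazel \cite{WCF} apply this to overparameterized GMMs with separated true components. Those methods are explicit, and their guarantees are local and concern a fixed truth. The global population landscape of univariate GMMs with free weights is described in \cite{EM}. Levin, Kileel and Boumal \cite{LKB} study how smooth parameterizations affect critical points, and Rebjock and Boumal \cite{RB1} obtain fast local rates from a desingularization of bounded-rank matrices. Theorem~\ref{th:main} needs no growth, rank or separation condition and is uniform in the truth, at the price of being nonconstructive. Theorem~\ref{th:rigid} is related to the fact that the Polyak--\L{}ojasiewicz inequality makes the minimizers of a $C^2$ function a manifold \cite{RB2}. Here uniformity in the truth constrains the model itself.

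Watanabe \cite{Watanabe} uses resolution of singularities to make the divergence from one fixed truth a monomial. Theorem~\ref{th:normal} gives up smoothness on the boundary of the charts. In exchange it treats all truths at once and has only quadratic terms. Our reduction to finitely many expectations uses Noetherianity, as singular learning theory does. It is a local analogue, for all analytic models, of the comparison between divergences and moments of GMMs in \cite{DWYZ}; see also \cite{Plummer} for expectations as coordinates. For moments on an interval, relative parameters as in \eqref{eq:relative} are the canonical moments \cite{DS}.

The main geometric input is the Lipschitz cell decomposition of Kurdyka \cite{Kurdyka} and Paw\l{}ucki \cite{Pawlucki}; a related refinement appears in \cite{KP}. We derive from it the cover by cells of arbitrarily small slope that the dynamics require. The use of folds to escape a smooth obstruction is familiar from Gromov's path isometries \cite{Gromov}.

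\emph{The slowdown of gradient descent on an analytic singular model can thus always be removed by finitely many Lipschitz charts. It is intrinsic for $C^1$ charts exactly when the model is not locally a finite union of regular submodels.}

\appendix
\section{Proofs}

We first show that an analytic model is locally almost isometric to a subanalytic subset of Euclidean space. We then cover that set by almost flat cells. On such a cell the GD update nearly decouples across coordinates, and we control it in the maximum norm.

Throughout, $\eps>0$ is small in terms of $D$ and $\rho$. Up to the end of the proof of Theorem~\ref{th:main}, constants in $O(\cdot)$ depend only on $D$. \emph{Definable} means globally subanalytic. We use $C^1$ cell decomposition, definable choice and dimension theory \cite{DM}. A \emph{cell} is a bounded set of the form
\[
E=\{x\in\R^d: f_i(x_{<i})<x_i<g_i(x_{<i}),\ i=1,\dots,d\}
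\]
in some orthonormal coordinates. Here $f_i<g_i$ are definable $C^1$ functions on the cell given by the first $i-1$ conditions. The \emph{slope} of $E$ is the supremum of all $|\nabla f_i|$ and $|\nabla g_i|$. We rely on two published results.

\textbf{Cartan's theorem} \cite[Section II.D]{GR}. Let $I$ be an ideal of holomorphic germs at a point of an open set $\Omega\subset\mathbb C^n$. There are generators $\psi_1,\dots,\psi_k$ of $I$, a neighborhood $\Omega'$ of the point, and a constant $C$ with the following property. Every bounded holomorphic $f$ on $\Omega$ whose germ lies in $I$ equals $\sum_j h_j\psi_j$ on $\Omega'$, with $\sup_{\Omega'}|h_j|\le C\sup_\Omega|f|$.

\textbf{Lipschitz cell decomposition} \cite{Kurdyka,Pawlucki}. Up to a nowhere dense definable set, every bounded open definable subset of $\R^d$ is a finite union of cells of slope at most $M$, where $M$ depends only on $d$.

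\subsection{Reduction to Finite Dimension}

Fix $P_0\in\cP$, write $r_\theta=dP_\theta/dP_0$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. For a true ratio $r^\star$, write $\cL(r)=\int r^\star\log(r^\star/r)\,dP_0$.

\begin{lemma}\label{lem:local}
There are a compact subanalytic $U\subset\Theta$, a finite-rank orthogonal projection $\Pi$ and $B_0\in L^9(P_0)$ with the following properties. The set $\cM=\{r_\theta:\theta\in U\}$ is a neighborhood of $P_0$ in $\cP$ of diameter at most $1$, and for all $r,r',r^\star\in\cM$,
\begin{gather}
1/B_0\le r\le B_0,\qquad |r-r'|\le B_0\|r-r'\|\quad\text{a.e.},\label{eq:envelope}\\
\|(1-\Pi)(r-r')\|\le\eps\|r-r'\|,\label{eq:projection}\\
\Big|\cL(r')-\cL(r)-\langle r'-r,r-r^\star\rangle-\tfrac12\|r'-r\|^2\Big|
\le\eps\|r'-r\|\big(\|r-r^\star\|+\|r'-r\|\big).\label{eq:expansion}
\end{gather}
In particular, $\big|\cL(r)-\frac12\|r-r^\star\|^2\big|\le\eps\|r-r^\star\|^2$.
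\end{lemma}

\emph{Proof.} Let $\Theta_0=\{\theta:P_\theta=P_0\}$, a compact set, and fix $(\theta_1,\theta_2)\in\Theta_0^2$. Take polydiscs $\Omega_1,\Omega_2$ about these points, relatively compact in the neighborhoods of \eqref{eq:analytic}, and a common envelope $B$. By Cauchy's estimates, $r_\theta(z)$ is Lipschitz in $\theta\in\Omega_k$ with constant $CB(z)$. So $\{r_\theta:\theta\in\Omega_k\}$ is relatively compact in complex $L^2(P_0)$.

Call a holomorphic germ $f$ at $(\theta_1,\theta_2)$ \emph{dominated} if $|f(\theta,\theta')|\le C_f\|r_\theta-r_{\theta'}\|$ for all nearby $(\theta,\theta')\in\Theta^2$. The dominated germs form an ideal. Its generators are dominated on a common neighborhood. Cartan's theorem therefore gives a neighborhood $\Omega'$ and a constant $C$, both independent of $f$, such that
\begin{equation}\label{eq:cartan}
|f(\theta,\theta')|\le C\,\|r_\theta-r_{\theta'}\|\sup_{\Omega_1\times\Omega_2}|f|\qquad\text{on }\Omega'\cap\Theta^2
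\end{equation}
for every bounded holomorphic $f$ on $\Omega_1\times\Omega_2$ with dominated germ.

Apply this to $f=\int(r_\theta-r_{\theta'})e\,dP_0$ with $e\in L^2(P_0)$, which is dominated by Cauchy--Schwarz. If $e$ is the indicator of an event $Y$, then $\sup|f|\le2\int_YB\,dP_0$. Since $Y$ is arbitrary, $|r_\theta-r_{\theta'}|\le2CB\|r_\theta-r_{\theta'}\|$ a.e. If $e$ is a unit vector in $\ker\Pi$, then $\sup|f|\le2\sup_\theta\|(1-\Pi)r_\theta\|$. By relative compactness this is at most $\eps/C$ once the range of $\Pi$ is large enough.

Finitely many sets $\Omega'$ cover $\Theta_0^2$. They also cover $U^2$ if $U$ is the intersection of $\Theta$ with a finite union of small closed balls whose interiors cover $\Theta_0$. This proves \eqref{eq:envelope} and \eqref{eq:projection}. The set $\cM$ is a neighborhood of $P_0$, because the closure of $\Theta\setminus U$ has a compact image that omits $P_0$. Shrinking the balls makes $\operatorname{diam}\cM$ as small as we wish without changing $B_0$.

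Let $r_t=(1-t)r+tr'$. Since $1\in\cM$, \eqref{eq:envelope} gives $|1/r_t-1|\le B_0^2\operatorname{diam}\cM$. Hence, if $f$ and $g$ are differences of elements of $\cM$ and $\cM$ is small enough,
\[
\Big|\int fg\,(1/r_t-1)\,dP_0\Big|\le\|f\|\|g\|\operatorname{diam}\cM\int B_0^4\,dP_0\le\eps\|f\|\|g\|.
\]
Because $\int(r'-r)\,dP_0=0$, we have
\[
\cL(r')-\cL(r)=\int_0^1\!\!\int\frac{(r'-r)\big((r-r^\star)+t(r'-r)\big)}{r_t}\,dP_0\,dt .
\]
The last two displays give \eqref{eq:expansion}. \qed

\subsection{Almost Flat Cells}

\begin{lemma}\label{lem:flat}
Let $X\subset\R^N$ be compact and definable, of dimension at most $D$, and let $\theta:X\to\R^D$ be definable. Then $X$ is a finite union of sets
\[
\Big\{\textstyle\sum_{i=1}^dx_ie_i+h(x):x\in\overline E\Big\},
\]
where $d\le D$, the $e_i$ are orthonormal, and $E$ is a cell in the coordinates $x$. The map $h$ and the functions $f_i,g_i$ of $E$ are $\eps$-Lipschitz on the closures of their domains, and $\theta$ is a $C^1$ function of $x\in E$.
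\end{lemma}

\emph{Proof.} Let $1/\delta$ be a large integer. Steps 1--3 show that a bounded open definable $A\subset\R^d$ is a finite union of possibly overlapping cells of slope $O(\delta)$. In these steps we discard nowhere dense definable sets freely.

\emph{Step 1: almost constant gradients.} The set $A$ is a finite union of cells of slope at most $M=O(1)$ on which each $\nabla f_i$ and $\nabla g_i$ varies by at most $\delta$. To see this, apply the Lipschitz cell decomposition. Split the base of each cell according to the values of $\nabla f_d$ and $\nabla g_d$, and apply induction on $d$ to the pieces of the base.

\emph{Step 2: thin wedges.} Fix such a cell $E$. Let $a_1,\dots,a_{2d}$ be its \emph{slacks}, the positive functions $x_i-f_i$ and $g_i-x_i$. A limit of points of $E$ at which all slacks are bounded below by a positive constant lies in $E$. Let $\beta_j$ be the gradient of $a_j$ at a fixed point of $E$, so that $|\nabla a_j-\beta_j|\le\delta$ and $1\le|\beta_j|\le M+1$. We claim that
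\begin{equation}\label{eq:angle}
|\beta_j-c\beta_k|\ge1/(M+2)\qquad(j\ne k,\ 0\le c\le1).
\end{equation}
The gradient of a slack of level $i$ has $i$th entry $\pm1$ and later entries zero. If $a_j$ has the higher level, or the levels agree, the norm in \eqref{eq:angle} is therefore at least $1$. Otherwise it is at least $\max\{c,\,1-c(M+1)\}$. This proves the claim.

For $j\ne k$ and $c\in\{0,\delta,\dots,1-\delta\}$, put
\[
p_-=a_j-ca_k,\qquad p_+=p_--\delta a_k,\qquad W=\{x\in E:p_+<0<p_-\},\qquad\beta=\beta_j-c\beta_k .
\]
Then $\nabla p_\pm=\beta+O(\delta)$. By \eqref{eq:angle}, both functions increase at rate at least $|\beta|/2$ in the direction of $\beta$, which we call upward. Their zero sets are nowhere dense. Call a maximal segment of $W$ parallel to $\beta$ \emph{good} if $p_-\to0$ at its lower end and $p_+\to0$ at its upper end.

Take $x\in E$ outside all these zero sets. Let $a_j\le a_k$ be the two smallest slacks at $x$, and choose $c$ with $x\in W$. We show that the maximal segment through $x$ is good. Since $|p_\pm(x)|\le\delta a_k(x)$, its length is $O(\delta a_k(x))$. So all slacks other than $a_j$ stay above $a_k(x)/2$ on it. Also $a_j\ge p_-$, so an endpoint at which $p_-$ has a positive limit lies in $E$. The upper endpoint is such a point. It is not in $W$, so $p_+=0$ there. If $p_-$ had a positive limit at the lower endpoint, that endpoint would lie in $W$, contradicting maximality.

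\emph{Step 3: small slope.} For each $W$, use orthonormal coordinates $(x',t)$ with $t$ along $\beta$. The union of the good segments is definable. By cell decomposition it is a finite union of bands $\{f(x')<t<g(x')\}$ over open definable bases, with $f,g$ of class $C^1$ and with good segments as fibers.

On a small closed ball in the base, the function $x'\mapsto p_-(x',f(x')+s)$ tends to zero uniformly as $s\downarrow0$. Its gradient is $(\partial_tp_-)\nabla f+O(\delta)$, where $\partial_tp_-\ge|\beta|/2$. Suppose $|\nabla f|$ exceeded a sufficiently large multiple of $\delta$ at some point. Then this function would grow along a short fixed segment at a positive rate independent of $s$, which is impossible. Thus $\nabla f=O(\delta)$. The same argument with $p_+$ gives $\nabla g=O(\delta)$. By induction on $d$, each base is a union of cells of slope $O(\delta)$, and hence so is $A$.

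\emph{Step 4: general sets.} Stratify $X$ into $C^1$ manifolds on which $\theta$ is $C^1$. Split the strata of top dimension so that their tangent spaces stay within $\delta$ of a fixed subspace. Up to a set of smaller dimension, each piece is then a finite union of graphs of $C^1$ maps $h$ over open subsets of that subspace, with $\|Dh\|=O(\delta)$. Treat the remainder by induction on dimension. Apply Steps 1--3 to the domain of each $h$.

In a cell of slope at most $1$, any two points are joined by a path whose length is $O(1)$ times their distance. Indeed, by induction we may lift a path in the base, keeping the last relative parameter constant, and then move along the last axis. So $h,f_i,g_i$ are $O(\delta)$-Lipschitz and extend to the closures. The closed graphs lie in $X$ because $X$ is closed. They cover $X$ because only nowhere dense subsets of the domains were discarded. Finally take $\delta$ small in terms of $\eps$. \qed

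\subsection{Normal Form and Convergence Rates}

\emph{Proof Th.~\ref{th:normal}.} By compactness, finitely many neighborhoods $\cM$ from Lemma~\ref{lem:local} cover $\cP$. Fix one. The map $\theta\mapsto\Pi r_\theta$ is locally the restriction of an analytic map, so $X=\Pi\cM$ is compact and definable, of dimension at most $D$. Choose a definable section $\theta:X\to U$ and apply Lemma~\ref{lem:flat}.

By \eqref{eq:projection}, $\Pi$ is injective on $\cM$, and each piece of $X$ lifts to a map $\Gamma:\overline E\to\cM$ with
\begin{equation}\label{eq:gamma}
\Gamma(x)-\Gamma(x')=\sum_i(x_i-x_i')e_i+O(\eps|x-x'|).
\end{equation}
Formula \eqref{eq:relative} maps the closed cube onto $\overline E$ and the open cube onto $E$. Set $R(u)=\Gamma(x(u))$. The widths are at most $1$, since $\operatorname{diam}\cM\le1$ and the maps $h$ of Step 4 take values orthogonal to the $e_i$.

Fix $u^\star$ and write
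\[
x^\star=x(u^\star),\qquad w_i^\star=w_i(u^\star),\qquad v_i=w_i^\star(u_i-u_i^\star),\qquad V=\max_i|v_i| .
\]
From \eqref{eq:relative},
\[
x_i-x_i^\star=v_i+(1-u_i)\big(f_i(x_{<i})-f_i(x^\star_{<i})\big)+u_i\big(g_i(x_{<i})-g_i(x^\star_{<i})\big).
\]
So $|x_i-x_i^\star-v_i|\le\eps|x-x^\star|$, and $V$ is comparable to $|x-x^\star|$. It follows that
\begin{equation}\label{eq:linear}
R(u)-R(u^\star)=\sum_iv_ie_i+O(\eps V),\qquad w_i(u)=w_i^\star+O(\eps V).
\end{equation}
The last statement of Lemma~\ref{lem:local} now gives $\cL(u)=\frac12(1+O(\eps))|v|^2$, which is the normal form. On the open cube, $R$ comes from a $C^1$ map into $\Theta$ and all widths are positive. The normal form then shows that $R$ is injective there and has nonsingular FIM. \qed

\emph{The gradient.} Suppose that increasing the $i$th parameter of a chart by a small $b>0$ moves the ratio $R(u)$ by $\sigma_ib\,(e_i+O(\eps))$. Let $\widetilde\cL$ be any function such that $\widetilde\cL-\cL$ is $\zeta$-Lipschitz on $\cM$. Divide \eqref{eq:expansion} by $b$, let $b\downarrow0$ and use \eqref{eq:linear}. At points of differentiability this gives
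\begin{equation}\label{eq:gradient}
\partial_i\widetilde\cL=\sigma_i(v_i+\xi_i),\qquad\xi_i=O(\eps V+\zeta).
\end{equation}
A superscript $+$ will denote a value after one step.

\emph{Proof Th.~\ref{th:projected}.} By \eqref{eq:linear} centered at the current point, \eqref{eq:gradient} holds with $\sigma_i=w_i$ and $\zeta=0$. For small $\eps$ we have $|\xi_i|\le V/4$ and $|w_i-w_i^\star|\le V/4$. Projection onto $[0,1]$ does not increase $|u_i-u_i^\star|$. So, with $\alpha_i=w_iw_i^\star\in[0,1]$,
\[
|v_i^+|\le|v_i-\alpha_i(v_i+\xi_i)|\le(1-\alpha_i)|v_i|+\alpha_iV/4 .
\]
If $|v_i|\le V/2$, then $|v_i^+|\le V/2$. Otherwise $w_i^\star\ge\max\{V/2,\omega\}$ and $w_i\ge w_i^\star/2$, so $\alpha_i\ge\max\{V,\omega\}^2/8$. Since $V,\omega\le1$, both cases give
\[
V^+\le V\big(1-\max\{V,\omega\}^2/11\big).
\]
By continuity this also holds for limits of gradients. Hence $V_t^2\le e^{-2\omega^2t/11}$. Moreover $V_{t+1}^{-2}\ge V_t^{-2}+2/11$, so $V_t^2\le11/(2t)$. For small $\eps$ we have $\cL\le\frac6{11}dV^2$, and both bounds follow. \qed

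\emph{Proof Th.~\ref{th:main}.} Let $k=\lceil1/\eps\rceil$. Fold every chart $R$ with every choice of phases in $\{2^{j/k}:0\le j<k\}$. In a folded chart,
\[
x_i=f_i+S_i(w_i,y_i),\qquad S_i(w,y)=w\,\chi(w/\ell)\,\tau(y/\ell),
\]
where $\ell$ depends on $w$ as in \eqref{eq:fold}. The function $S_i$ vanishes wherever $\ell$ jumps, and $|\partial_wS_i|\le8$ between the jumps. Also $0\le S_i\le w$. So $S_i$ is $8$-Lipschitz in $w\in[0,\infty)$. It is $1.1$-Lipschitz in $y$, because $s\chi(s)\le1.1$. Therefore
\begin{equation}\label{eq:foldlip}
|x_i(y)-x_i(y')|\le1.1\,|y_i-y_i'|+O(\eps|x(y)-x(y')|).
\end{equation}
By \eqref{eq:gamma}, $F$ is $(1.1+O(\eps))$-Lipschitz into $L^2(P_0)$. Lemma~\ref{lem:local} then gives the bound on the information.

Increasing $y_i$ by a small $b$ leaves $x_{<i}$ unchanged and changes $x_i$ by $\sigma_ib$, where $\sigma_i$ is the right derivative of $S_i$ in $y$. By \eqref{eq:foldlip}, the later coordinates change by $O(\eps|\sigma_i|b)$. So \eqref{eq:gradient} holds with this $\sigma_i$, and $|\sigma_i|\le1.1$.

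\emph{Choice of chart.} Write $P^\star=R(u^\star)$. For each $i$ with $w_i^\star>0$, choose the phase so that some $\ell_i^\star\in\kappa_i2^{\mathbb Z}$ satisfies $1\le w_i^\star/\ell_i^\star<2^{1/k}$. The other phases are arbitrary. Put $y_i^\star=\ell_i^\star u_i^\star$ for these $i$ and $y_i^\star=0$ for the others. Then $y^\star\in[0,2]^d$ and $F(y^\star)=P^\star$.

\emph{One step.} We show that a GD step on $\widetilde\cL$ satisfies
\begin{equation}\label{eq:contract}
V^+\le\big(1-\eta+O(\sqrt\eps)\,\eta\big)V+O(\eta\zeta).
\end{equation}
Start at a point of differentiability and let $s=V+\eta\zeta$. By \eqref{eq:gradient} the step has length $O(s)$, so $V^+=O(s)$. There are two kinds of coordinates.

If $w_i^\star\le\sqrt\eps\,s$, the coordinate is too narrow to matter:
\[
|v_i^+|\le w_i^\star\le(1-\eta+\sqrt\eps\,\eta)V+\eta\zeta .
\]

If $w_i^\star>\sqrt\eps\,s$, then \eqref{eq:linear} gives $w_i=(1+O(\sqrt\eps))w_i^\star$ both before and after the step. At both points, therefore, $\ell_i=\ell_i^\star$ and $\chi=1$, so that $u_i=\tau(y_i/\ell_i^\star)$. With $\tau'\in\{\pm1\}$ the right derivative, $\sigma_i=(w_i/\ell_i^\star)\,\tau'(y_i/\ell_i^\star)$. Since $\tau$ is even and $2$-periodic,
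\[
\tau(a+b)=\tau\big(\tau(a)+\tau'(a)\,b\big)\qquad\text{for all }a,b\in\R .
\]
The two signs cancel, and we obtain
\[
u_i^+=\tau\Big(u_i-\eta\,\frac{w_i}{(\ell_i^\star)^2}\,(v_i+\xi_i)\Big).
\]
The map $\tau$ is $1$-Lipschitz and fixes $u_i^\star$. Thus, with $\alpha_i=w_iw_i^\star/(\ell_i^\star)^2=1+O(\sqrt\eps)$,
\[
|v_i^+|\le|v_i-\eta\alpha_i(v_i+\xi_i)|\le\big(1-\eta+O(\sqrt\eps)\,\eta\big)V+O(\eta\zeta).
\]
This proves \eqref{eq:contract} at points of differentiability.

The bound extends to limits of gradients because $V$ is continuous in $y$. Indeed, $u_i$ can be discontinuous only at a point where $w_i=0$. There $w_i^\star\le2\eps|x-x^\star|$. So either $v_i$ vanishes identically, or $|v_i|\le w_i^\star<V$ throughout a neighborhood of the point.

Take $\zeta=0$, and $\eps$ so small that the term $O(\sqrt\eps)$ in \eqref{eq:contract} is at most $\rho$. Then $V_t\le(1-(1-\rho)\eta)^tV_0$. The theorem follows from $\frac13V^2\le\cL\le\frac23dV^2$. \qed

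\emph{Proof Th.~\ref{th:sample}.} Let $P_n$ be the empirical measure and $\widetilde\cL(r)=-P_n\log r$. By continuity in $\theta$ and separability, \eqref{eq:envelope} holds for all parameters simultaneously outside one null set. We have
\[
(\widetilde\cL-\cL)(r')-(\widetilde\cL-\cL)(r)=-\int_0^1(P_n-P^\star)\frac{r'-r}{r_t}\,dt .
\]
Let $b$ be any convex combination of two elements of $\cM$. Almost surely, for all such $b$, the function $f(\theta,\theta')=(P_n-P^\star)[(r_\theta-r_{\theta'})/b]$ is bounded and holomorphic, and it is dominated by \eqref{eq:envelope}. So \eqref{eq:cartan} shows that $\widetilde\cL-\cL$ is $\zeta$-Lipschitz on $\cM$, with
\[
\zeta=C\sup_{\theta,b}\big|(P_n-P^\star)(r_\theta/b)\big| .
\]
Here $\theta$ ranges over the finitely many polydiscs in the proof of Lemma~\ref{lem:local}.

The functions $r_\theta/b$ form finitely many families indexed by bounded finite-dimensional sets. Each family has envelope and pointwise Lipschitz constant at most $CB_0^4$. Furthermore $P^\star B_0^8\le P_0B_0^9<\infty$. The maximal inequality for Lipschitz parametric classes \cite[Theorems 2.7.11, 2.14.2 and 2.14.5]{VW} bounds $\E\zeta^2$ by a constant times $P^\star B_0^8/n$, hence by $C/n$ uniformly in $P^\star$.

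Iterating \eqref{eq:contract} from $V_0\le1$ gives $V_t\le(1-(1-\rho)\eta)^t+C\zeta$. Squaring and taking expectations finishes the proof. \qed

\subsection{Obstructions}

Fix $P_0$ and a neighborhood $\cM$ as in Lemma~\ref{lem:local}. Constants may now depend on the charts.

\begin{lemma}\label{lem:error}
Suppose a finite family of charts is Lipschitz at $P_0$ and uniformly linear near $P_0$. Then there are a constant $C'$ and finitely many triples $(F_j,y_j,X_j)$ with the following properties. Each $F_j$ is one of the charts, $F_j(y_j)=P_0$, and the sets $X_j\subset\cM$ cover a neighborhood of $P_0$. For all $q\in X_j$ and all $y$ in a fixed ball about $y_j$,
\begin{equation}\label{eq:error}
\operatorname{dist}\big(y,F_j^{-1}(q)\big)\le C'\|F_j(y)-q\| .
\end{equation}
\end{lemma}

\emph{Proof.} Let $\bar y\in K_a\cap F_a^{-1}(P_0)$. On some open ball $A$ about $\bar y$, the chart $F=F_a$ is Lipschitz into $\cM$. For a truth $q\in\cM$, \eqref{eq:expansion} gives $|\nabla\cL|\le C\|F-q\|$ on $A$. Consider a run from $y\in A$ with $\cL(y^{(t)})\le C\rho^t\cL(y)$. The steps that it takes before leaving $A$ are bounded by a geometric series with sum $C'\|F(y)-q\|$. If $y$ lies in a sufficiently small ball $A'$ about $\bar y$ and $q$ is near $P_0$, the run therefore never leaves $A$. It converges to a point of $F^{-1}(q)$, which gives \eqref{eq:error} at $y$.

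Take $A'$ of radius at most $\delta/2$. Finitely many such balls cover the compact sets $K_a\cap F_a^{-1}(P_0)$. By compactness, for every $q$ near $P_0$ the corresponding $y^\star$ lies in one of them. Every point of that ball is within $\delta$ of $y^\star$, so the rate holds from all of them. Assign $q$ to that ball. \qed

\emph{Proof Th.~\ref{th:rigid}.} Suppose the charts exist, and fix a triple $(F,y_j,X_j)$ from Lemma~\ref{lem:error}. Let $\pi$ be the orthogonal projection onto the range of $DF(y_j)$. Let $A$ be a small ball about $y_j$ in $y_j+(\ker DF(y_j))^\perp$. By the inverse function theorem, $\pi F$ maps $A$ diffeomorphically onto an open subset of that range. So $F(A)\subset\cP$ is a $C^1$ submanifold through $P_0$.

For $q\in X_j$ near $P_0$, choose $y\in A$ with $\pi F(y)=\pi q$. By \eqref{eq:error} there is $y'$ with $F(y')=q$ and $|y-y'|\le C'\|F(y)-q\|$. Both $y$ and $y'$ tend to $y_j$ as $q\to P_0$. Since $(1-\pi)DF$ is continuous and vanishes at $y_j$,
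\[
\|F(y)-q\|=\|(1-\pi)(F(y)-F(y'))\|\le o(1)\,|y-y'|\le o(1)\,\|F(y)-q\| .
\]
Hence $q=F(y)\in F(A)$ for $q$ close enough to $P_0$. The finitely many submanifolds $F(A)$ thus cover a neighborhood of $P_0$.

Conversely, write each submanifold near $P_0$ as a graph over its tangent space, in orthonormal coordinates. Extend it to a chart on the whole space by composing with a diffeomorphism onto a small ball that is the identity near $0$. On a sufficiently small ball, \eqref{eq:expansion} gives
\[
\nabla\cL(y)=y-y^\star+O(\eps|y-y^\star|),\qquad\cL(y)=\tfrac12(1+O(\eps))|y-y^\star|^2 .
\]
So GD with $\eta=1$ is uniformly linear near $P_0$. \qed

\emph{Proof Th.~\ref{th:cusp}.} Suppose such charts exist. Apply Lemma~\ref{lem:error}, and work in the bi-Lipschitz coordinates $(m,s,\gamma)$ of \eqref{eq:cusp}. Let $Y_j$ be the set of $(m,s)$ above which $X_j$ contains two distinct points. Let $T_j$ be the closed set of limits of sequences $a_k/\lambda_k$ with $a_k\in Y_j$ and $\lambda_k\downarrow0$. Every fiber of the cusp with $s>0$ is infinite, so the $T_j$ cover the half-plane $s\ge0$. One of them therefore has an interior point $a$. Fix this $j$, translate $y_j$ to $0\in\R^n$, and write $G=(G_1,G_2,G_3)$ for $F_j$ in our coordinates.

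Near $0$ the map $G$ is definable and Lipschitz. So $G(\lambda y)/\lambda$ converges locally uniformly as $\lambda\downarrow0$. By \eqref{eq:cusp} the limit has the form $(H(y),0)$, with $H$ continuous. By \eqref{eq:error} at $0$, the points of $X_j$ above $a_k$ have preimages of size $O(\lambda_k)$. Passing to a subsequence shows that $a$ is a value of $H$. Hence $H^{-1}(\operatorname{int}T_j)$ is open and nonempty.

Consider the bounded definable function $(\lambda,y)\mapsto\nabla G_3(\lambda y)$, set to zero where it is undefined. It extends continuously to $(0,y)$ for $y$ outside a closed nowhere dense set. Indeed, the frontier of its discontinuity set has dimension less than $n$, and the frontier of its graph has dimension at most $n$. So for generic $y$ its cluster set at $(0,y)$ is connected and finite. The extension is zero, because $G_3(\lambda y)/\lambda\to0$ locally uniformly. Choose such a generic $y$ with $H(y)\in T_j$.

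By the definition of $T_j$, there are $\lambda_k\downarrow0$ and distinct $q_k,q_k'\in X_j$ that differ only in $\gamma$ and lie within $o(\lambda_k)$ of $G(\lambda_ky)$. Applying \eqref{eq:error} twice gives points $p_k,p_k'$ within $o(\lambda_k)$ of $\lambda_ky$ such that
\[
G(p_k)=q_k,\qquad G(p_k')=q_k',\qquad|p_k-p_k'|\le C'|q_k-q_k'| .
\]
On a ball containing both points, $\nabla G_3=o(1)$ almost everywhere. Therefore
\[
|q_k-q_k'|=|G_3(p_k)-G_3(p_k')|\le o(1)\,|q_k-q_k'|,
\]
which is a contradiction. \qed

\end{document}
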